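# Modified Orbital Branching Without Dead Ends: Column-Symmetric 0/1 Programs Are Fixed-Parameter Tractable in the Number of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many integer programs are posed on an $m\times n$ matrix of 0/1 variables whose columns can be permuted without changing feasibility or cost. Ostrowski, Anjos and Vannelli showed that modified orbital branching generates a set $\mathcal C$ containing one feasible solution from each class under these permutations. For fixed $m$ their running time is a polynomial of degree about $2^m$. We remove $m$ from the degree. For an explicitly given program of length $L$, we find an optimal solution in time $2^{O(m2^m)}L^{O(1)}$ and list $\mathcal C$ in time $(2^{O(m2^m)}+|\mathcal C|)L^{O(1)}$. If the program is feasible, modified orbital branching with additional fixings needs exactly $2|\mathcal C|-1$ nodes, each processed in time $2^{O(m2^m)}L^{O(1)}$. The inequalities of the program need not be symmetric. The results rest on an exact aggregation of the inequalities on each of a small number of boxes.

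## 1 Introduction

A branch-and-bound search that ignores symmetry visits many equivalent subproblems. General remedies include isomorphism pruning [24] and orbital branching [26]. A frequent special case is a matrix of binary variables with interchangeable columns, which has led to the study of orbitopes [13, 14].

For this case, Ostrowski, Anjos and Vannelli proved that modified orbital branching, applied row by row, generates exactly the set $\mathcal C$ of feasible matrices with lexicographically sorted columns [25, Theorem 4.1]. They bounded the tree by $mn\binom{n+2^m}{2^m}$ nodes, which gives polynomial time for a fixed number $m$ of rows [25, Section 4.1]. Bendotti, Fouilhoux and Rottner [2] later showed how to propagate the sorting condition in linear time under any branching order. Van Doornmalen and Hojny [7] extended such methods to general variable domains.

These methods remove all column symmetry, but the sorted matrices remain to be searched. Consider the following variant of Jeroslow's problem [12]:

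$$2\sum_{i=1}^m\sum_{j=1}^n x_{ij}=2t-1,\qquad x\in\{0,1\}^{m\times n}.\tag{1}$$

It has no solution. Yet for a suitable integer $t$, variable branching with LP pruning needs $\Omega(n^{2^m-2})$ nodes, even when column symmetry is handled perfectly (Example 2.1). A parity argument disposes of (1), but it does not help with general column-symmetric programs.

We show that the degree can be made independent of $m$ for all such 0/1 programs, under the hypothesis of [25]. If $L$ is the input length, then:

- an optimal solution can be found in time $2^{O(m2^m)}L^{O(1)}$;
- with that much time per node, modified orbital branching can avoid every node that contains no member of $\mathcal C$;
- the set $\mathcal C$ can be listed in total time $(2^{O(m2^m)}+|\mathcal C|)L^{O(1)}$.

To our knowledge, no bound with a degree independent of $m$ was known for this class, even for deciding feasibility.

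We describe a matrix by the number of its columns of each type. This device goes back to Gilmore and Gomory [9], and related aggregations are used for identical generators [17] and in high-multiplicity bin packing [18]. In those settings the columns interact only through their sum. The fixed-parameter algorithms for block-structured programs [11, 19] take the number of linking constraints as a parameter. Here any number of inequalities may link the columns with arbitrary coefficients, and the feasible counts need not be the integer points of a convex set.

The closest group-based algorithms use core points. Bödi, Herr and Joswig [3] obtain polynomial time when the symmetric or alternating group acts on all the variables. Herr, Rehn and Schürmann [10] treat direct products of such groups. They note that for binary variables, core points give the same reduction as isomorphism pruning. Orbital shrinking [8] aggregates each orbit of variables, but in general yields only a relaxation. Our aggregation also uses row sums. It is exact because its constant terms depend on rough information about the counts.

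Section 2 fixes notation and recalls modified orbital branching. Section 3 proves the aggregation theorem, and Section 4 derives the three results above. Section 5 discusses extensions and limits, and Section 6 concludes.

## 2 Column Symmetry and Modified Orbital Branching

### 2.1 Background on Column Symmetry

Let $T\subset\mathbb Z^m$ be a set of $q\ge2$ *types*. The main case is $T=\{0,1\}^m$, where $q=2^m$. Any other $T$ is listed in the input. For a matrix $x$ with columns $x_1,\dots,x_n$, write $c(x)=\sum_j c_j\cdot x_j$ and $a^k(x)=\sum_j a^k_j\cdot x_j$. We study

$$\min\{c(x)\mid a^k(x)\ge b^k\ \ (k=1,\dots,M),\ \ x_1,\dots,x_n\in T\}.\tag{2}$$

The data are integers and $M\ge1$. All coefficients are written out, so the encoding length satisfies $L\ge mnM$. Let $\mathcal F$ be the feasible set.

The program is *column-symmetric* if permuting the columns of any $x\in\mathcal F$ gives a member of $\mathcal F$ of the same cost. This is the hypothesis of [25]. It concerns integer solutions only, so neither the list of inequalities nor the LP relaxation has to be invariant. As in [25], the symmetry is assumed and is not tested.

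A *count vector* is a vector $y\in\mathbb Z_{\ge0}^T$ whose entries sum to $n$. The count vector $y(x)$ of a matrix $x$ records how many columns have each type. The row sums of $x$ are then $r(y(x))$, where

$$r(y)=\sum_{\tau\in T}y_\tau\,\tau .$$

Two matrices differ by a column permutation exactly when their count vectors agree. Each count vector belongs to a unique *sorted* matrix, whose columns are lexicographically non-increasing. We write $\mathcal C$ for the set of sorted matrices in $\mathcal F$.

In a column-symmetric program, averaging over all column permutations gives

$$c(x)=\bar c\cdot r(y(x))\quad\text{for }x\in\mathcal F,\qquad\text{where }\bar c=\frac1n\sum_j c_j.\tag{3}$$

### 2.2 Modified Orbital Branching

Let $T=\{0,1\}^m$. At a node of the search, call two columns equivalent if they carry the same fixings. Suppose that $j_1<\dots<j_s$ form an equivalence class whose entries in row $i$ are free. For a chosen $\beta\in\{1,\dots,s\}$, modified orbital branching [25] creates the two children

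$$x_{ij_1}=\dots=x_{ij_\beta}=1\qquad\vee\qquad x_{ij_\beta}=\dots=x_{ij_s}=0.\tag{4}$$

The *minimum row-index rule* requires $i$ to be the first row with a free variable.

**Example 2.1** *Fix $m$. There are $\binom{n+q-1}{q-1}-1$ nonzero sorted matrices. Hence, for some $t\in\{1,\dots,mn\}$, there are $\Omega(n^{q-2})$ of them with exactly $t$ ones. Take this $t$ in (1).*

*A subproblem defined by fixings has an infeasible LP relaxation only if at least $t$ variables are fixed to one or at least $mn-t+1$ are fixed to zero. It then contains at most one matrix with exactly $t$ ones.*

*Consider a search that branches by fixing variables and discards matrices only by LP infeasibility or by column symmetry. Some member of every class must lie in a subproblem with an infeasible relaxation. The search therefore has $\Omega(n^{q-2})$ nodes, whatever its branching order.*

### 2.3 Integer Programming in Few Variables

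We use three known facts. The algorithms in them are deterministic.

**(F1)** A bounded integer linear program with $s\ge2$ variables and encoding length $L$ can be solved in time $s^{O(s)}L^{O(1)}$ [15, 21]. The bound remains valid if any number of continuous variables is added, by applying [4, Theorem 7.1.1] with [5] to the projection onto the integer variables. Only Theorem 5.1 uses the mixed version.

**(F2)** Given a rational lattice $\Lambda$ of rank $s$, one can compute a shortest nonzero vector $g$ of the dual lattice and a Korkine–Zolotarev basis $f_1,\dots,f_s$ of $\Lambda$ in time $s^{O(s)}$ times a polynomial [15]. They satisfy $\|f_i\|\le s^{3/2}/\|g\|$. Indeed, if $\lambda_s$ is the last successive minimum of $\Lambda$, then $\|f_i\|\le\sqrt s\,\lambda_s$ [20] and $\lambda_s\|g\|\le s$ [1].

**(F3)** A rational polytope in $\mathbb R^s$ without integer points has width bounded by a function of $s$ along some nonzero integer vector [16].

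## 3 Aggregation on Boxes

If an inequality has the same coefficient vector in every column, it depends only on the row sums. For a general inequality we choose a central coefficient vector and control the deviation from it. We reserve a few columns on which any small change of the counts can be made without increasing that deviation. The construction itself does not use symmetry.

### 3.1 Centers and Transversals

Let $V=\{\tau-\sigma\mid\sigma,\tau\in T,\ \sigma\ne\tau\}$, and let $d\le q-1$ be the dimension of its span. The first lemma is the usual proof of the centerpoint theorem [27], restricted to the directions in $V$.

**Lemma 3.1** *In time polynomial in $q$ and $L$, one can find $\bar a^1,\dots,\bar a^M\in\mathbb Q^m$ such that each set*

$$J(k,v)=\{j\mid (a^k_j-\bar a^k)\cdot v\le0\},\qquad 1\le k\le M,\ v\in V,$$

*has at least $n/(d+1)$ elements.*

**Proof:** Fix $k$ and put $t=\lceil n/(d+1)\rceil$. Let $\theta_v$ be the $t$-th smallest of the numbers $a^k_1\cdot v,\dots,a^k_n\cdot v$. Consider the system

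$$z\cdot v\ge\theta_v\qquad(v\in V).$$

Each inequality fails at $z=a^k_j$ for at most $t-1<n/(d+1)$ indices $j$. Thus any $d+1$ of the inequalities have a common solution. By Helly's theorem, applied in the span of $V$, the whole system has a solution $\bar a^k$, which linear programming finds. For every $v$, at least $t$ indices satisfy $a^k_j\cdot v\le\theta_v\le\bar a^k\cdot v$. □

Define

$$h=\lceil 2(d+1)\ln(q^2M)\rceil,\qquad \kappa=2(d+1)h.$$

A *transversal* is a set of at most $h$ column indices that meets every $J(k,v)$. We construct transversals by the standard greedy method [23].

**Lemma 3.2** *In time polynomial in $q$ and $L$, one can find $\lfloor n/\kappa\rfloor$ pairwise disjoint transversals.*

**Proof:** Construct them one at a time. Those already built occupy at most $hn/\kappa=n/(2(d+1))$ indices. Hence every $J(k,v)$ has at least $n/(2(d+1))$ elements in the set $U$ of remaining indices.

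By averaging, for any subfamily of the sets $J(k,v)$, some element of $U$ lies in at least a fraction $1/(2(d+1))$ of its members. Repeatedly choose such an element for the sets not yet met, and stop when none is left. There are fewer than $q^2M$ sets at the start. After $h$ choices, fewer than $q^2M\exp(-h/(2(d+1)))\le1$ remain. □

### 3.2 The Aggregated Inequalities

Starting at $\ell=0$, partition the nonnegative integers into consecutive intervals $[\ell,\ell+\lfloor\ell/\kappa\rfloor]$. A *box* is a product

$$B=\prod_{\tau\in T}[\ell_\tau,\ell_\tau+w_\tau],\qquad w_\tau=\lfloor\ell_\tau/\kappa\rfloor,$$

of such intervals that contains a count vector. Every count vector lies in exactly one box.

Each left endpoint exceeds the preceding one multiplied by $1+1/\kappa$, and $(1+1/\kappa)^\kappa\ge2$. So at most $2+\kappa\log_2n$ intervals meet $[0,n]$. Put $\lambda=\log_2(2nM)$. Then $\kappa=O(q^3\lambda)$, and the number of boxes is at most

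$$(2+\kappa\log_2n)^q\le q^{O(q)}\lambda^{2q}\le q^{O(q)}L^{O(1)}.\tag{5}$$

The last step uses $\lambda^{2q}\le(2q)!\,e^\lambda$. The boxes can be listed by running through these products and testing $\sum\ell_\tau\le n\le\sum(\ell_\tau+w_\tau)$.

Fix a box $B$. Since $\sum\ell_\tau\le n$, we have $\sum w_\tau\le\lfloor n/\kappa\rfloor$. We can therefore reserve $w_\tau$ of the transversals of Lemma 3.2 for each type $\tau$, using no transversal twice. Let $R_\tau$ be the union of those reserved for $\tau$. Then

$$|R_\tau|\le hw_\tau\le\ell_\tau.\tag{6}$$

Let $X_B$ be the set of all matrices $x\in T^n$, feasible or not, such that $y(x)\in B$ and $x_j=\tau$ whenever $j\in R_\tau$. By (6), every count vector in $B$ is attained in $X_B$.

Split each left-hand side as

$$a^k(x)=\bar a^k\cdot r(y(x))+\delta^k(x),\qquad \delta^k(x)=\sum_j(a^k_j-\bar a^k)\cdot x_j,\tag{7}$$

and define

$$\gamma^k_B=\min_{x\in X_B}\delta^k(x),\qquad A^k_B(y)=\bar a^k\cdot r(y)+\gamma^k_B.$$

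Computing $\gamma^k_B$ is a minimum-cost flow problem. It assigns the unreserved columns to types so that $\tau$ receives between $\ell_\tau-|R_\tau|$ and $\ell_\tau+w_\tau-|R_\tau|$ of them. By (5), all the functions $A^k_B$ can thus be computed in time $q^{O(q)}L^{O(1)}$. Each has encoding length polynomial in $q$ and $L$.

**Theorem 3.1** *Let $y$ be a count vector in the box $B$.*

*(a) Some matrix $x$ with count vector $y$ satisfies $a^k(x)\ge A^k_B(y)$ for all $k$ simultaneously.*

*(b) For each $k$, some matrix $x$ with count vector $y$ satisfies $a^k(x)\le A^k_B(y)$.*

*Consequently, if $\mathcal F$ is invariant under column permutations, the matrices with count vector $y$ are feasible if and only if*

$$A^k_B(y)\ge b^k\qquad(k=1,\dots,M).\tag{8}$$

**Proof:** For (a), take any $x\in X_B$ with count vector $y$. Then $\delta^k(x)\ge\gamma^k_B$ for all $k$, and (7) applies.

For (b), choose $x^*\in X_B$ with $\delta^k(x^*)=\gamma^k_B$, and let $y^*=y(x^*)$. The entries of $y^*$ and $y$ have the same sum. So $y^*$ can be turned into $y$ by moves $\sigma\to\tau$, each transferring one unit from a type with $y^*_\sigma>y_\sigma$ to a type with $y^*_\tau<y_\tau$.

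Both vectors lie in $B$, so at most $w_\sigma$ moves start at $\sigma$. Give each of these moves its own transversal among those reserved for $\sigma$. For the move $\sigma\to\tau$, choose an index $j\in J(k,\tau-\sigma)$ in its transversal, and replace the column $x^*_j=\sigma$ by $\tau$. This changes $\delta^k$ by

$$(a^k_j-\bar a^k)\cdot(\tau-\sigma)\le0.$$

The transversals are disjoint, so no column is changed twice. The resulting matrix $x$ has count vector $y$ and satisfies $\delta^k(x)\le\gamma^k_B$. With (7), this proves (b).

Now let $\mathcal F$ be invariant. If (8) holds, the matrix from (a) is feasible, and hence so are all matrices with count vector $y$. Conversely, if all of them are feasible, then for each $k$ the matrix from (b) gives $A^k_B(y)\ge a^k(x)\ge b^k$. □

**Example 3.1** *Let $T=\{0,1\}$ and $n\ge3$, and impose $x_j-x_{j+1}\ge0$ for all $j$ modulo $n$. The inequalities are not invariant under all permutations, but the feasible set is, since it consists of the two constant vectors. The number of ones is $0$ or $n$, so no single linear system in the counts describes feasibility.*

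*Here every center is $0$. In a box that forces one of the two counts to be zero, all $\gamma^k_B$ vanish and (8) holds. In every other box some $\gamma^k_B$ equals $-1$, and (8) rejects the entire box.*

## 4 Aggregation and Orbitopes

In this section $T=\{0,1\}^m$, so that $q^{O(q)}=2^{O(m2^m)}$.

**Theorem 4.1** *For column-symmetric 0/1 programs (2) there are deterministic algorithms with the following guarantees. All implied constants are absolute.*

*(i) In time $2^{O(m2^m)}L^{O(1)}$, one finds an optimal solution or establishes infeasibility.*

*(ii) If $\mathcal C\ne\emptyset$, modified orbital branching with the minimum row-index rule and the fixings of Algorithm 1 produces a tree with exactly $2|\mathcal C|-1$ nodes. Its leaves are the members of $\mathcal C$, and each node takes time $2^{O(m2^m)}L^{O(1)}$.*

*(iii) The set $\mathcal C$ can be listed without repetition in time $(2^{O(m2^m)}+|\mathcal C|)L^{O(1)}$.*

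The three parts are proved in turn below. For each box $B$, let

$$P_B=\Big\{y\in B\ \Big|\ \sum_\tau y_\tau=n,\ \ A^k_B(y)\ge b^k\ \ (k=1,\dots,M)\Big\}\subseteq[0,n]^q.$$

By Theorem 3.1, the sets $P_B\cap\mathbb Z^q$ partition the count vectors of the feasible matrices.

### 4.1 Finding an Optimal Solution

**Proof of Theorem 4.1(i):** Use (F1) to minimize $\bar c\cdot r(y)$ over $P_B\cap\mathbb Z^q$ for every box. If all these sets are empty, so is $\mathcal F$. Otherwise, by (3), the sorted matrix of the best vector found is optimal. The time bound follows from (5). □

The same procedure optimizes any linear function of the feasible count vectors, subject to any additional linear constraints on them. We use this in Section 4.2. The aggregated inequalities also give trees far smaller than those of Example 2.1.

**Corollary 4.1** *Fix $m$. Optimality or infeasibility for a column-symmetric 0/1 program can be proved by a branch-and-bound tree with $O(\log^{2q}(2nM))$ nodes. The tree branches on disjunctions $g\cdot y\le t\ \vee\ g\cdot y\ge t+1$ with integer $g$ and $t$, and its LP relaxations include (8) once the box is determined.*

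**Proof:** First branch on single counts to determine the box. By (5), this takes $O(\lambda^{2q})$ nodes. If the program has optimal value $v^*$, add the constraint $\bar c\cdot r(y)\le v^*-1$ to $P_B$. In either case the resulting polytope has no integer point.

By (F3), branching along one integer direction reduces it to a bounded number of slices by lattice hyperplanes. Induction on the dimension gives a subtree whose size depends only on $q$. □

### 4.2 Removing the Dead Ends

We first express the fixings at a node in terms of counts. Let $i$ be the first row with a free variable. We maintain the following form.

- For each $p\in\{0,1\}^{i-1}$, the columns beginning with $p$ form an interval $I_p$, possibly empty. These intervals occur in decreasing lexicographic order.
- On $I_p$, row $i$ consists of $u_p$ ones, then $u'_p-u_p$ free entries, then zeros.
- All rows below row $i$ are free.

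The root has this form. The classes available in (4) are exactly the runs of free entries in row $i$. Fixing an initial part of a run to one, or a final part to zero, preserves the form. This remains true when row $i$ is completed, because each $I_p$ then splits into $I_{p1}$ followed by $I_{p0}$.

For a binary word $p$, let $y[p]$ be the sum of $y_\tau$ over the types beginning with $p$. The sorted matrix with count vector $y$ agrees with the fixings if and only if

$$y[p]=|I_p|\quad\text{and}\quad u_p\le y[p1]\le u'_p\qquad\text{for all }p\in\{0,1\}^{i-1}.\tag{9}$$

Among these sorted matrices, the two children in (4) for the run in $I_p$ correspond to

$$y[p1]\ge u_p+\beta\qquad\vee\qquad y[p1]\le u_p+\beta-1.\tag{10}$$

**Algorithm 1** Processing a node that contains a member of $\mathcal C$

1. If no variable is free, output the matrix and stop.
2. Choose an interval $I_p$ with free entries in the first incomplete row.
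3. Compute the minimum $s^-$ and maximum $s^+$ of $y[p1]$ over the feasible count vectors satisfying (9).
4. In that row of $I_p$, fix the first $s^-$ entries to one and all entries after the first $s^+$ to zero.
5. If $s^-=s^+$, return to Step 1. Otherwise branch by (4) on the remaining run, with any $\beta\in\{1,\dots,s^+-s^-\}$.

**Proof of Theorem 4.1(ii):** The root contains all of $\mathcal C$. Step 4 preserves the form above and removes no member of $\mathcal C$ from the node. When Step 5 branches, we have $u_p=s^-$ and $u'_p=s^+$.

By (10), the children partition the members of $\mathcal C$ at the node. The first child contains a maximizer from Step 3, and the second contains a minimizer. Thus every node contains a member of $\mathcal C$, and every member reaches exactly one leaf. All variables are fixed at a leaf, so there are $|\mathcal C|$ leaves. Each internal node has two children, which gives $2|\mathcal C|-1$ nodes.

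Every return to Step 1 follows the fixing of at least one more variable. A node therefore needs at most $2mn$ optimizations of the kind described in Section 4.1. □

The tree has depth at most $mn$. A depth-first traversal therefore lists $\mathcal C$ with delay $2^{O(m2^m)}L^{O(1)}$ between consecutive solutions.

### 4.3 The Complexity of Enumerating the Feasible Solutions

To prove (iii), we must avoid paying the factor $q^{O(q)}$ for each solution. The next lemma uses the rounding and slicing scheme of Lenstra and Kannan [15, 21]. Slicing stops when the lattice is so fine that enumeration by linear programming wastes little work.

**Lemma 4.1** *Let $q\ge2$, and let $P\subseteq[0,n]^q$ be a rational polytope given by inequalities. Let $L'\ge q+\log_2 n$ bound its encoding length. Then $P\cap\mathbb Z^q$ can be listed without repetition in time $(q^{O(q)}+|P\cap\mathbb Z^q|)(L')^{O(1)}$.*

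**Proof:** We describe a recursive procedure. Its input $P'$ is $P$ with some equations added. Let $Y=P'\cap\mathbb Z^q$.

*Choosing coordinates.* Using (F1), either find that $Y$ is empty and stop, or find affinely independent $p_0,\dots,p_s\in Y$ that span the affine hull of $Y$. To extend such a list, maximize and minimize over $Y$ the linear forms defining its current affine hull. If $s=0$, output $p_0$ and stop.

Otherwise write points of the affine hull as $p_0+\sum_i\xi_i(p_i-p_0)$. While some point of $Y$ has $|\xi_i|>2$ for some $i$, replace $p_i$ by that point. The test takes $2s$ integer programs. The Gram determinant of the vectors $p_i-p_0$ is a positive integer at most $(qn^2)^q$, and each replacement multiplies it by more than four. Hence there are $O(q\log(qn))$ replacements.

In the final coordinates $\xi$, the integer points of the affine hull form a lattice $\Lambda\supseteq\mathbb Z^s$. Let $K$ be the intersection of $P'$ with the affine hull. Then

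$$Y=K\cap\Lambda\subseteq[-2,2]^s.$$

Moreover, $K$ contains the standard simplex, and therefore a ball of radius $1/(2q)$ about some point $z$. Compute $g$ and $f_1,\dots,f_s$ as in (F2).

*Case 1: $\|g\|\le4q^5$.* On $Y$, the form $g\cdot\xi$ takes integer values of absolute value at most $8q^6$. For each integer $t$ in this range, recurse with the equation $g\cdot\xi=t$ added. These calls partition $Y$, and in each the dimension of the set of integer points is smaller.

*Case 2: $\|g\|>4q^5$.* Put $\mu=1/(4q)$ and $K(t)=z+t(K-z)$. By (F2), the parallelepiped $\Pi=\sum_i[-\frac12,\frac12]f_i$ lies in the ball about the origin of radius

$$\frac{s^{5/2}}{2\|g\|}\le\frac1{8q^2}=\frac{\mu}{2q}.$$

Hence $\Pi\subseteq\mu(K-z)$, and convexity gives

$$K(t)+\Pi\subseteq K(t+\mu)\qquad(t\ge0).\tag{11}$$

Pass to coordinates in the basis $f_1,\dots,f_s$, so that $\Lambda=\mathbb Z^s$ and $\Pi$ is the centered unit cube. Let $K_i(t)$ be the projection of $K(t)$ onto the first $i$ coordinates, and let $N_i(t)$ be its number of integer points.

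List $Y$ by fixing the coordinates in order, finding the range of the next one by two linear programs over $K$. This search has $N_i(1)$ nodes at depth $i$. We draw three consequences from (11).

- The unit cubes centered at the integer points of $K_i(1)$ lie in $K_i(1+\mu)$. So $N_i(1)\le\operatorname{vol}K_i(1+\mu)$.
- Rounding a point of $K_i(1-2\mu)$ gives an integer point of $K_i(1-\mu)$. So $\operatorname{vol}K_i(1-2\mu)\le N_i(1-\mu)$.
- An integer point of $K_i(1-\mu)$ lifts to a point of $K(1-\mu)$. Rounding the remaining coordinates gives a point of $Y$ with the same projection. So $N_i(1-\mu)\le|Y|$.

Together they give

$$N_i(1)\le\Big(\frac{1+\mu}{1-2\mu}\Big)^i|Y|\le 2e^{1/4}|Y|<3|Y|.$$

Case 2 thus lists $Y$ with $O(q|Y|)$ linear programs.

*Total cost.* The recursion has depth at most $q$, and each call has at most $16q^6+1$ children. So there are $q^{O(q)}$ calls. The coordinate changes, lattice bases and added equations are computed from integer points of $[0,n]^q$. Their encoding lengths are therefore polynomial in $q$ and $\log n$ at every depth. Apart from the listing in Case 2, a call takes time $q^{O(q)}(L')^{O(1)}$. The sets listed by different calls are disjoint, and the bound follows. □

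**Proof of Theorem 4.1(iii):** If $n<q$, test all sorted matrices, of which there are at most $(n+1)^q\le q^q$. If $n\ge q$, then $q\le L$, so every $P_B$ has encoding length $L^{O(1)}$. Apply Lemma 4.1 to each $P_B$ and output the sorted matrix of each point. Summing over the boxes and using (5) gives the bound. □

## 5 Extensions and Limits

### 5.1 Several Classes of Columns and Additional Variables

Models often contain several classes of identical units, together with variables that the symmetry does not move. Parts (a) and (b) of Theorem 3.1 do not involve the right-hand sides, so they cover this situation too. The objective need not be symmetric.

**Theorem 5.1** *Consider a mixed-integer linear program of length $L$ whose variables are matrices $x^{(1)},\dots,x^{(s)}$ and a vector $z$. The columns of $x^{(i)}$ range over a listed set $T_i$ of at least two integer vectors. The vector $z$ has finite bounds, $p$ integer entries and any number of continuous entries. Suppose that permuting the columns of any one matrix, with all other variables unchanged, preserves feasibility. Then any linear objective can be minimized in time $Q^{O(Q)}L^{O(1)}$, where $Q=p+\sum_i|T_i|$.*

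**Proof:** Apply Section 3 to each matrix and its part of the left-hand sides. Let $D^k\cdot z$ be the remaining part of inequality $k$. Fix boxes $B_1,\dots,B_s$ and count vectors $y^{(i)}\in B_i$. We claim that matrices with these counts are feasible together with $z$ exactly when $z$ satisfies its bounds and integrality conditions and

$$\sum_i A^k_{B_i}(y^{(i)})+D^k\cdot z\ge b^k\qquad\text{for all }k.$$

For sufficiency, take the matrix from Theorem 3.1(a) in every class. For necessity of inequality $k$, take the matrix from Theorem 3.1(b) in every class. The calculation in (5) bounds the number of tuples of boxes by $Q^{O(Q)}L^{O(1)}$.

To express the objective, introduce in each class continuous variables $\alpha_{j\tau}\ge0$ of cost $c_j\cdot\tau$, subject to

$$\sum_\tau\alpha_{j\tau}=1,\qquad\sum_j\alpha_{j\tau}=y_\tau.$$

For integer $y$ this is a transportation problem. It has an integer optimum, which describes a cheapest matrix with count vector $y$. Each tuple of boxes thus gives a bounded program with $Q$ integer variables, and (F1) applies. □

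### 5.2 Dependence on the Number of Rows

The next reduction indicates why the dependence on $m$ is large. The $k\times k$ Clique problem asks whether a graph on a $k\times k$ array of vertices has a clique with one vertex in each row.

**Theorem 5.2** *Suppose that feasibility of column-symmetric 0/1 programs can be decided in time $f(m)L^{O(1)}$.*

*(a) If $f(m)=2^{m^{O(1)}}$, then 3-SAT can be solved in quasi-polynomial time.*

*(b) If $f(m)=2^{o(m2^m)}$, then $k\times k$ Clique can be solved in time $2^{o(k\log k)}$.*

**Proof:** Consider a constraint problem with $N$ variables over $\{0,\dots,D-1\}$, where $D\ge2$, given by forbidden assignments to at most four variables each. Put $m=\lceil\log_2(2N)\rceil$ and $n=N(D-1)$. Give each variable $v$ two types $\sigma_v,\sigma'_v$ of its own.

A multiset of types $\tau_1,\dots,\tau_s$ can be forbidden from occurring among the columns by the inequalities

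$$\sum_{t=1}^s\|x_{j_t}-\tau_t\|_1\ge1\qquad\text{for all distinct }j_1,\dots,j_s.$$

These are linear on 0/1 matrices and form a symmetric family.

Forbid every unused type, and for each $v$ forbid every multiset of size $D$ over $\{\sigma_v,\sigma'_v\}$. Since there are $N(D-1)$ columns, this says precisely that $y_{\sigma_v}+y_{\sigma'_v}=D-1$ for all $v$. Read $y_{\sigma_v}$ as the value of $v$. This value equals $t$ exactly when the columns include $t$ copies of $\sigma_v$ and $D-1-t$ copies of $\sigma'_v$.

Each forbidden assignment therefore becomes a forbidden multiset of size at most $4(D-1)$. The resulting program is feasible exactly when the constraint problem is satisfiable, and it can be written in time $(ND)^{O(D)}$.

For (a), take $D=2$. Then $L$ is polynomial in $N$ and $m=O(\log N)$.

For (b), take $N=2k$ and $D=\lceil\sqrt k\rceil$. Encode the choice in each row by two digits, and forbid unused codes and nonadjacent pairs. Then $m2^m=O(k\log k)$ and $\log L=O(\sqrt k\log k)$. □

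The conclusion of (b) contradicts the Exponential Time Hypothesis [22]. A refutation of that hypothesis has recently been claimed, as reported in [6], so we assert only the reduction.

### 5.3 Continuous Variables in the Columns

In Theorem 5.1 the symmetry leaves the continuous variables in place. That restriction cannot be dropped unless FPT = W[1].

**Theorem 5.3** *Feasibility is W[1]-hard with parameter $m$ for column-symmetric programs with $m$ binary and $m$ continuous variables in each column.*

**Proof:** We reduce from finding a clique of size $m$ in a graph on $\{1,\dots,n\}$. Write $r_i$ for $\sum_jx_{ij}$, and impose

$$r_i\ge1,\qquad 0\le u_{ij}\le nx_{ij},\qquad 0\le r_i-u_{ij}\le n(1-x_{ij}).$$

For binary $x$, the last two conditions say that $u_{ij}=r_ix_{ij}$. Hence $r_i^2$ equals the linear expression $\sum_ju_{ij}$. For $i<i'$ and every ordered pair $(s,t)$ of equal or nonadjacent vertices, we can therefore write

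$$(r_i-s)^2+(r_{i'}-t)^2\ge1$$

as a linear inequality. The program has polynomial size and is invariant under simultaneous column permutations of $x$ and $u$. It is feasible exactly when $r_1,\dots,r_m$ can be chosen to form a clique. □

In particular, our algorithms do not cover the full unit commitment model in the experiments of [25], whose production variables move with the generators.

## 6 Conclusion

Column symmetry restricts the sets that linear inequalities can describe. Once the number of columns of each type is known approximately, feasibility is decided by explicit inequalities in the row sums. For column-symmetric 0/1 programs, this makes optimization fixed-parameter tractable in the number of rows and removes all dead ends from modified orbital branching. It also gives enumeration in polynomial amortized time per solution, apart from an additive fixed-parameter term.

These are worst-case guarantees with a doubly exponential dependence on the number of rows. We have not tested the aggregated inequalities computationally.
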